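# Minimax Rates for Testing Generalized Additivity: The Cost of the Link Function

Claude

*Autonomous unpublished manuscript*

## Summary

We find the minimax separation rate, up to constants, for testing whether a regression function on $[0,1]^d$ is additive after transformation by a known analytic link. The additive components have Hölder smoothness $\beta\ge0$ and the interaction has smoothness $s\ge1/4$. The unknown design density is bounded below and has smoothness above $d/2$. The response need only have a bounded conditional second moment.

For the identity and logarithmic links the rate is $n^{-2s/(4s+d)}$, even if the components are merely bounded. Up to affine changes, no other link has this property. For every other link, including logit and probit, that rate is attainable if and only if $\beta\ge s/(4s+2d-1)$. Below this threshold the minimax rate is $n^{-4\beta s/(4\beta s+\beta+s)}$, which does not involve $d$.

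The lower bound holds for two-valued responses with a known uniform design. When $\beta>0$, the loss disappears if the response is known to be Poisson, or normal with known variance. Components of dimension up to $k$ are also covered, provided $s\ge k/4$.

*Some key words:* Additive models; Collapsibility; Link function; Minimax testing; Nonparametric regression.

*JEL classification:* C12, C14.

## 1 Introduction

Whether a regression is additive depends on the scale on which its mean is measured. We show that the difficulty of testing additivity can depend on that scale too. Let $m(x)=E(Y\mid X=x)$, and consider the hypothesis
$$G\{m(x)\}=\sum_\alpha f_\alpha(x_\alpha),\tag{1}$$
where the link $G$ is known. Write $F=G^{-1}$.

Gozalo and Linton (1997) propose four kernel tests of (1). They take $m$ and the design density to have $q>3d/4$ derivatives, and they obtain the same local rate for all smooth links. They favour a partial specification, in which no parametric family is imposed on the response. They also suggest that testing need not suffer from the curse of dimensionality as estimation does. We ask how far the smoothness required of the null model can be reduced by any test, and what happens beyond that point.

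The answer turns on the function
$$\kappa=F''/F'.$$
To see why, suppose that $f_1$ has a small oscillation, with local variance $\sigma^2(x_1)$, that is too rapid for the data to resolve. Averaging over it moves the index $t$ to about $t+\kappa(t)\sigma^2(x_1)/2$. Since $t$ depends on the other covariates, this looks like an interaction unless $\kappa$ is constant, that is, unless $F$ is affine or exponential. To tell it from a real interaction one must learn how $\sigma^2$ varies, using the rare pairs of observations with nearly equal $x_1$. We compute the cost of doing so, and we construct a test which shows that there is no further cost.

The closest minimax results concern the identity link. Abramovich, De Feis and Sapatinas (2009) derive optimal tests of additivity with Gaussian noise. Comminges and Dalalyan (2013) obtain sharp results for null hypotheses defined by quadratic functionals under a uniform design, and need only a consistent estimate of the null part. The rate we state for the identity link is therefore the familiar one. Fan and Jiang (2005) give rate-optimal tests within an additive model. Tests in models with a link and smooth components are studied by Härdle, Huet, Mammen and Sperlich (2004) and by Mammen and Sperlich (2022). To our knowledge the classification of links, the threshold, and the rate below it are new for this problem.

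Several ideas are borrowed. Gail, Wieand and Piantadosi (1984) identified the special behaviour of linear and exponential regressions when covariates are omitted. Expanding a functional to third order around a pilot goes back to Birgé and Massart (1995) and Kerkyacharian and Picard (1996); see also Robins, Li, Tchetgen and van der Vaart (2008), and Newey and Robins (2018) for the use of separate subsamples. Our priors build on Ingster (1993) and on Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Priors with two spatial scales appear in Shen, Gao, Witten and Han (2020) and in Kennedy, Balakrishnan, Robins and Wasserman (2024). Aronow and Lopatto (2026) match one-observation laws exactly and compare clusters of design points, as we do. Kotekal and Kundu (2025) treat the related problem of testing heteroskedasticity with a rough mean, on a fixed design.

*Notation.* The norm $\|\cdot\|$ and the inner product are those of $L_2$ under Lebesgue measure, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. For $t>0$, $\|\cdot\|_{(t)}$ is the Hölder norm, with integer $t$ meaning $C^{t-1,1}$. We put $\|\cdot\|_{(0)}=\|\cdot\|_\infty$. The $h$-grid is the partition into cubes of side $h$, and $\Pi_h$ averages over its cells. The degree of a polynomial always means its degree in each coordinate separately.

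## 2 Hypotheses and Separation

Let $x=(x_1,\dots,x_D)$, where $D\ge2$ and $x_\alpha\in[0,1]^{k_\alpha}$. Put $d=\sum_\alpha k_\alpha$, and order the blocks so that $k=k_1$ is the largest dimension. Scalar components correspond to $k=1$ and $D=d$.

Let $M_\alpha$ integrate out every block but $x_\alpha$, and let $M_0$ integrate out all blocks. The orthogonal projection onto additive functions is
$$P=\sum_{\alpha=1}^DM_\alpha-(D-1)M_0.$$
We suppose that $\eta=G(m)$ lies in the class $\mathcal F$ of functions
$$\eta(x)=\sum_{\alpha=1}^Df_\alpha(x_\alpha)+\lambda(x),\qquad\|f_\alpha\|_{(\beta)}\le L,\quad\|\lambda\|_{(s)}\le L.\tag{2}$$
With $\Delta=\|(I-P)\eta\|$, the hypotheses are
$$\mathbf H_0:\ \Delta=0,\qquad\mathbf H_A(\rho):\ \Delta\ge\rho.$$

The criterion $\tau_0$ of Gozalo and Linton has the same order as $\Delta^2$ when the weight and the density are bounded above and below. Indeed, their integration operator is also a bounded projection onto additive functions, and $F$ is bi-Lipschitz on bounded sets.

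The minimax risk is
$$R_n(\rho)=\inf_\phi\Big\{\sup_{\mathbf H_0}E\phi+\sup_{\mathbf H_A(\rho)}E(1-\phi)\Big\}.$$
The infimum is over all tests. The suprema are over distributions satisfying Assumption A below, and an empty supremum is zero. Define
$$\beta_*=\frac{ks}{4s+2d-k},\qquad
\rho_n=\begin{cases}n^{-2s/(4s+d)}&\text{if $\kappa$ is constant or }\beta\ge\beta_*,\\[2pt]
n^{-4\beta s/\{4\beta s+k(\beta+s)\}}&\text{otherwise.}\end{cases}\tag{3}$$
The two expressions agree at $\beta=\beta_*$.

## 3 Estimators and Test Statistics

### 3.1 Estimators

The sample is split into a fixed number of equal parts, and each ingredient below uses its own part.

*A linear estimator.* Let $\hat p$ be the projection estimator of the design density $p$ by piecewise polynomials of degree $\lceil\gamma\rceil$, where $\gamma$ is the smoothness of $p$. Take its mesh of order $(\log n/n)^{1/(2\gamma+d)}$, and truncate it below at $1/L$.

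Given $2N$ further observations, use $N$ of them to form an untruncated estimator $\tilde p$ of the same type, with mesh $1/\lfloor N^{1/d}\rfloor$. With the other $N$, estimate $\langle m,g\rangle$ by
$$\hat m(g)=\frac1N\sum_{i=1}^Ng(X_i)Y_i\Big\{\frac2{\hat p(X_i)}-\frac{\tilde p(X_i)}{\hat p(X_i)^2}\Big\}.\tag{4}$$
If $Q$ is the orthogonal projection onto a finite-dimensional space with orthonormal basis $(e_l)$, we write $Q\hat m=\sum_l\hat m(e_l)e_l$. Copies $\hat m^{(i)}$ share $\hat p$ and otherwise use disjoint observations. Except within the pilot, $N\asymp n$.

*A pilot estimator.* Here $\beta>0$. If $\beta>\beta_*$, replace it by $\beta_*$ and enlarge $L$; this leaves $\rho_n$ unchanged. Let
$$\delta=(\log n/n)^{\beta/(2\beta+k)},$$
and take dyadic meshes $b\le b'$ with $b\asymp\delta^{1/\beta}$ and $b'\asymp\delta^{1/s}$. Let $\mathcal S$ be the piecewise polynomials in $x$ on the $b'$-grid, and $\mathcal S_\alpha$ those in $x_\alpha$ on the $b$-grid, all of degree $\lceil s\rceil$. Consider all pairs $(S,\mathcal V)$ of the following four kinds, with $\mathcal V$ restricted to $S$:

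1. $S=[0,1]^d$ and $\mathcal V=\mathcal S+\sum_\alpha\mathcal S_\alpha$.
2. $S=\{x:x_\alpha\text{ is in a given }b'\text{-cell}\}$ and $\mathcal V=\mathcal S+\mathcal S_\alpha$.
3. $S$ is a $b'$-cell of $[0,1]^d$ and $\mathcal V=\mathcal S$.
4. $S=\{x:x_\alpha\text{ is in a given }b\text{-cell}\}$ and $\mathcal V=\mathcal S_\alpha$.

Let $Q_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$, and put $\|g\|_S^2=|S|^{-1}\int_Sg^2$. Form $\lceil16\log n\rceil$ copies of (4), with $N\asymp n/\log n$.

Fix a sequence in $\mathcal F$ that is dense in the supremum norm. The pilot $\hat\eta$ is its first member such that, for every pair $(S,\mathcal V)$,
$$\|Q_{\mathcal V}\{\hat m^{(i)}-F(\hat\eta)\}\|_S\le2C_0\delta\quad\text{for more than half of the copies.}\tag{5}$$
Here $C_0$ is a large constant. If there is no such member, set $\hat\eta=0$.

### 3.2 Test Statistics

Let $h$ be the dyadic number in $[\rho_n^{1/s},2\rho_n^{1/s})$. We define a step function $\hat\theta$ on the $h$-grid and compute a second copy $\hat\theta'$ from fresh copies of (4). For a large constant $A$, we
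$$\text{reject if }\ \langle\hat\theta,\hat\theta'\rangle>A\rho_n^2.\tag{6}$$

*Case 1: $\kappa=0$.* After an affine change of $Y$, we have $m=\eta$. Take $\hat\theta=(I-P)\Pi_h\hat m$.

*Case 2: $\kappa$ is a nonzero constant.* After an affine change of $Y$ and a rescaling of $\eta$, we have $m=e^\eta$. With $\hat g_i=\Pi_h\hat m^{(i)}$, take
$$\hat\theta=\hat g_D\prod_{i<D}M_0\hat g_i-\prod_{\alpha=1}^DM_\alpha\hat g_\alpha.\tag{7}$$

*Case 3: $\kappa$ is not constant and $\beta>0$.* Reject at once if $\|(I-P)\hat\eta\|_\infty>2DC_1\delta$, with $C_1$ as in Lemma 2 of the Appendix. Otherwise put
$$\tilde\eta=P\hat\eta,\qquad\kappa_j=\frac{F^{(j)}(\tilde\eta)}{j!\,F'(\tilde\eta)},\qquad r=\frac{m-F(\tilde\eta)}{F'(\tilde\eta)}.$$
Estimate $\langle r,g\rangle$ by $\hat r(g)=\hat m\{g/F'(\tilde\eta)\}-\langle g,F(\tilde\eta)/F'(\tilde\eta)\rangle$. Define the multilinear maps
$$B_2(u,v)=\kappa_2uv,\qquad B_3(u,v,w)=\kappa_3uvw-2\kappa_2uP(\kappa_2vw).$$

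Let $h_2$ and $h_3$ be the largest dyadic numbers with $h_2\le\rho_n^{1/(2\beta)}$ and $h_3^{2k}\le h_2^k/n$. Let $Q_j$ project onto piecewise polynomials of degree $2\lceil\beta\rceil$ on the $h_j$-grid, and put $\hat a_j^{(i)}=PQ_j\hat r^{(i)}$. Take
$$\hat\theta=(I-P)\Pi_h\Big\{\hat r^{(1)}-B_2(\hat a_2^{(1)},\hat a_2^{(2)})-B_3(\hat a_3^{(1)},\hat a_3^{(2)},\hat a_3^{(3)})\Big\}.\tag{8}$$
The functions $\hat a_j$ are far too noisy to be useful estimators by themselves. Products of independent copies nevertheless remove the spurious interaction.

## 4 Asymptotic Properties

### 4.1 The Minimax Rate

ASSUMPTION A:

(a) *The observations are independent and identically distributed, and $E(Y^2\mid X)\le V$, where $V>F(0)^2$.*

(b) *$F$ is real analytic on $\mathbb R$, and $F'>0$.*

(c) *$G(m)\in\mathcal F$, with $\beta\ge0$, $s\ge k/4$ and $L\ge1$.*

(d) *The density of $X$ on $[0,1]^d$ satisfies $p\ge1/L$ and $\|p\|_{(\gamma)}\le L$, where $\gamma>d/2$.*

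The link and the constants are fixed and known. Condition (b) covers the identity, log, logit, probit and complementary log-log links.

THEOREM 1. *Under Assumption A, the sequence $\rho_n$ in (3) is the minimax separation rate. That is, for every $\omega\in(0,1)$ there are $c,C>0$ such that*
$$\liminf_{n\to\infty}R_n(c\rho_n)\ge1-\omega,\qquad\limsup_{n\to\infty}R_n(C\rho_n)\le\omega.$$
*The lower bound holds even if $X$ is known to be uniform and $Y$ takes two known values. These may be $0$ and $1$ when $0<F(0)<1\le V$. If $\kappa$ is not constant and $\beta=0$, there is a $c>0$ with $R_n(c)=1$ for every $n$.*

REMARK. Let $k=1$. With $\beta=s=\gamma=q>3d/4$, as in Gozalo and Linton, the rate is $n^{-2q/(4q+d)}$. For logit or probit, the smoothness of the components can be lowered from $q$ to $q/(4q+2d-1)$ without changing this rate, and it cannot be lowered further. By comparison, the one-dimensional estimation rate $n^{-\beta/(2\beta+1)}$ is as small as the separation only when $\beta\ge2q/d$.

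Every regression function in our lower bound is infinitely differentiable. There is no conflict with limit theorems for a fixed null distribution, because our functions vary with $n$.

The theorem also gives a precise form to the suggestion of Gozalo and Linton about dimension. The threshold $\beta_*$ falls as $d$ grows. If $\kappa$ is not constant, adding covariates does not change the rate as long as $k$ is unchanged and $\beta\le\beta_*$. Beyond that point the usual deterioration resumes.

### 4.2 Full Model Specification

The slower rate can be avoided when one observation carries information about powers of its mean.

THEOREM 2. *Let Assumption A hold with $\beta>0$. Suppose also that for each $j\ge1$ there are a known function $T_j$ and a constant $V_j$ with*
$$E\{T_j(Y)\mid X\}=m(X)^j,\qquad E\{T_j(Y)^2\mid X\}\le V_j.$$
*Then, in this smaller model, for every $\omega\in(0,1)$ there is a $C$ with $\limsup_nR_n(Cn^{-2s/(4s+d)})\le\omega$.*

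Hermite polynomials serve for normal responses with known variance, and falling factorials for Poisson responses. Relative to these models, the partial specification therefore costs a power of $n$ whenever $\kappa$ is not constant and $0<\beta<\beta_*$.

## 5 Numerical Illustration

The table gives the exponent $e$ in $\rho_n=n^{-e}$, computed from (3).

| $k$ | $d$ | $s$ | $\beta$ | $\beta_*$ | identity, log | logit, probit |
|---|---|---|---|---|---|---|
| 1 | 2 | 2 | 0.05 | 0.182 | 0.400 | 0.163 |
| 1 | 4 | 2 | 0.05 | 0.133 | 0.333 | 0.163 |
| 1 | 10 | 2 | 0.05 | 0.074 | 0.222 | 0.163 |
| 1 | 4 | 2 | 0.25 | 0.133 | 0.333 | 0.333 |
| 12 | 13 | 6 | 1 | 1.895 | 0.324 | 0.222 |

For scalar components $\beta_*<1/4$, so very little smoothness suffices. The last row tests the separability of one covariate from twelve controls. There the link matters even for Lipschitz components.

## 6 Conclusion

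Under Assumption A, only additive and multiplicative regression can be tested at the classical rate with no smoothness under the null. All other links share one threshold and one slower rate.

Our tests are designed to establish these limits. They use the constants in Assumption A, their critical values are conservative, and we make no claim about computing the pilot efficiently. We have not treated $s<k/4$ or $\gamma\le d/2$.

## 7 Appendix

Constants $c,C$ and all order symbols are uniform over the model, and $n$ is large. We write $\rho=\rho_n$ and use the following standard facts.

- The operator $P$ is bounded in every Hölder norm and commutes with $\Pi_h$ and $Q_j$.
- Projections onto piecewise polynomials of fixed degree are uniformly bounded on $L_\infty$. If the degree is at least $\lceil t\rceil$ and the mesh is $h$, their error is at most $Ch^t\|g\|_{(t)}$.
- $\|fg\|_{(t)}\le C(\|f\|_\infty\|g\|_{(t)}+\|f\|_{(t)}\|g\|_\infty)$.
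- If $K\ge1$ and the derivatives of $g$ of each order $j\le\lceil t\rceil$ are $O(K^j)$, then $\|g\|_{(t)}=O(K^t)$.

Since $d>k$ and $4s\ge k$, the condition $0<\beta\le\beta_*$ implies
$$\beta<s/2,\qquad d/s<k/\beta.\tag{9}$$
If in addition $\kappa$ is not constant, then (3) gives
$$n^2\rho^{2+k/(2\beta)+k/(2s)}=1,\qquad n\rho^{2+d/(2s)}\ge1.\tag{10}$$
Consequently
$$n\rho^{k/(2\beta)}\le\rho^{(d-k)/(2s)},\qquad\rho^{-k/s}\le n,\qquad\delta^4=o(\rho).\tag{11}$$
The second relation uses $k/s\le2+d/(2s)$, and the third uses $\rho\ge n^{-4\beta/(4\beta+k)}$.

### Proof of Theorem 1: lower bound

Choose $y_0<F(0)<y_1$ with $y_0^2,y_1^2\le V$. Let $Y\in\{y_0,y_1\}$, and let $X$ be uniform. An affine change of $Y$ preserves $\kappa$, so we may take $y_0=0$ and $y_1=1$. All indices below are small enough that $m$ stays in a fixed compact subset of $(0,1)$.

The risk is at least one minus the total variation distance between any null mixture and any alternative mixture. We first fix a small $c_1$ to secure (2), and then take $c_2$ small according to $\omega$.

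**(i) The classical rate.** This is Ingster's argument. Let $\psi\ne0$ be a product of $d$ smooth univariate functions, each with compact support in $(0,1)$ and integral zero. For independent random signs $\sigma_b$, put
$$m_\sigma(x)=F(0)+\tau\sum_b\sigma_b\psi(x/h-b),\qquad\tau=c_2n^{-2s/(4s+d)},\qquad h^{-1}=\lfloor(c_1/\tau)^{1/s}\rfloor,$$
where $b$ indexes the cells of the $h$-grid. Then $\|G(m_\sigma)\|_{(s)}\le C\tau h^{-s}\le L$. The sum is annihilated by $P$, so $\Delta\ge c\tau-C\tau^2$.

The chi-squared divergence of this mixture from the null $m=F(0)$ satisfies
$$1+\chi^2=E\Big(1+C\tau^2h^d\sum_b\sigma_b\sigma_b'\Big)^n\le\exp(Cn^2\tau^4h^d),$$
where $\sigma'$ is an independent copy of $\sigma$. The exponent is $O(c_2^{4+d/s})$, as required.

**(ii) The slower rate.** Let $\kappa$ be nonconstant and $0<\beta<\beta_*$.

*A random field.* Take a smooth function $J$ that equals one on $[0,1]^k$ and is supported in $(-1,2)^k$. For independent $U_j$, uniform on $[-1/2,1/2]$, set
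$$Z(u)=\sin\Big\{2\pi\sum_{j\in\mathbb Z^k}U_jJ(u-j)\Big\}.$$
Each derivative of $Z$ has a deterministic bound, and the fields $Z$ and $-Z$ have the same law. Restrictions of $Z$ to sets at mutual $\ell_\infty$-distance at least 3 are independent.

At each $u$ some $U_j$ has coefficient one, so the phase is uniform modulo one. Hence $Z(u)$ has the law of $\zeta=\sin(2\pi U_0)$ for every $u$. Let $Z'$ and $\zeta'$ be independent copies of $Z$ and $\zeta$.

*The priors.* Define $\Lambda(t,v,\varepsilon)$ by
$$EF\{t+\Lambda+\varepsilon(1+v)\zeta\}=EF(t+\varepsilon\zeta+\varepsilon v\zeta').\tag{12}$$
Since $F'>0$ and $\zeta$ is bounded, there is a unique solution. It is smooth by the implicit function theorem, even in $\varepsilon$, and zero when $\varepsilon=0$ or $v=0$. Expanding both sides and using $E\zeta^2=1/2$ gives
$$\Lambda=-\tfrac12\varepsilon^2\kappa(t)v+\varepsilon^4\Lambda_1(t,v,\varepsilon),\tag{13}$$
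with $\Lambda_1$ smooth.

Choose
$$\varepsilon^2=c_2\rho,\qquad K=(c_1/\varepsilon)^{1/\beta},\qquad h^{-1}=\lfloor(c_1/\varepsilon^2)^{1/s}\rfloor.$$
By (9), $Kh\to\infty$. Let $\varphi\ne0$ be smooth, with compact support in $(0,1)^k$ and integral zero. For independent random signs put
$$v_\sigma(x_1)=\sum_b\sigma_b\varphi(x_1/h-b),$$
and let $v_+$ be the same sum with all signs positive. Let $t=t(x_2)$ be $c_1$ times the first coordinate of $x_2$. The null and alternative indices are
$$\begin{aligned}\eta_0&=t+\varepsilon Z(Kx_1)+\varepsilon v_+(x_1)Z'(Kx_1),\\
\eta_\sigma&=t+\varepsilon\{1+v_\sigma(x_1)\}Z(Kx_1)+\Lambda\{t,v_\sigma(x_1),\varepsilon\}.\end{aligned}\tag{14}$$

The components in $x_1$ have $\beta$-Hölder norm at most $C\varepsilon K^\beta$. The last term of $\eta_\sigma$ has $s$-Hölder norm at most $C\varepsilon^2h^{-s}$. Both bounds are $O(c_1)$, so all these indices lie in $\mathcal F$. Clearly $\eta_0$ is additive.

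Being analytic, $\kappa$ is not constant on $[0,c_1]$. Hence (13) gives
$$\|(I-P)\eta_\sigma\|\ge\tfrac12\varepsilon^2\|\varphi\|\,\|\kappa(t)-M_0\kappa(t)\|-C\varepsilon^4\ge c\varepsilon^2.$$
The right side of (12) is even in $v$. Thus, averaging over the fields only,
$$EF\{\eta_\sigma(x)\}=EF\{\eta_0(x)\}=:\mu(x)\quad\text{for all }x\text{ and }\sigma.\tag{15}$$

*Clusters.* Join observations $i$ and $j$ if $|X_{1i}-X_{1j}|_\infty<3/K$, and call the connected components clusters. The probability that some cluster has more than $n_0$ members is $O\{n(nK^{-k})^{n_0}\}$. By (11), this tends to zero for a fixed $n_0$ depending only on $(\beta,s,k,d)$.

Condition on a design with no such cluster. As $Kh\to\infty$, each cluster meets the support of at most one bump $\varphi(\cdot/h-b)$. The responses in different clusters are independent under the null mixture. They are also independent under the alternative mixture, given $\sigma$.

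For a given cluster, let $q^0$ be the probability function of its responses under the null mixture. Let $q^\pm$ be the same under the alternative, given that its bump has sign $\pm$. The three coincide if the cluster meets no bump, and by (15) also if it is a singleton. Let $N_b$ count the remaining clusters that meet bump $b$. We shall show that
$$q^+-q^-=O(\varepsilon^2),\qquad\tfrac12(q^++q^-)-q^0=O(\varepsilon^4),\tag{16}$$
$$1+\chi^2\le\exp\Big(C\varepsilon^8\sum_bN_b^2\Big),\tag{17}$$
$$\varepsilon^8\sum_bEN_b^2\le Cc_2,\tag{18}$$
where $\chi^2$ is the divergence between the two mixtures given the design.

By (17), the conditional total variation distance is at most $C(\varepsilon^8\sum_bN_b^2)^{1/2}$. The design has the same law under both mixtures. By (18) and Jensen's inequality, the unconditional distance is therefore at most $Cc_2^{1/2}+o(1)$. This gives the lower bound.

*Proof of (16).* Write $Z_i=Z(KX_{1i})$, and similarly $Z_i'$, $t_i$, $\mu_i$ and $v_i=v_+(X_{1i})$. Let $\xi_i$ stand for
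$$\xi_i^0=Z_i+v_iZ_i'\qquad\text{or}\qquad\xi_i^\pm=(1\pm v_i)Z_i,$$
according to the case. In all three cases $W_i=m(X_i)-\mu_i$ has mean zero. Since $\Lambda=O(\varepsilon^2)$ does not depend on the fields,
$$W_i=\varepsilon F'(t_i)\xi_i+\tfrac12\varepsilon^2F''(t_i)(\xi_i^2-E\xi_i^2)+O(\varepsilon^3).$$
Now expand
$$q(y)=E\prod_i\{\mu_i^{y_i}(1-\mu_i)^{1-y_i}+(2y_i-1)W_i\}.$$
Terms with a single $W_i$ vanish. In the other terms, the contributions of order $\varepsilon^3$ are odd in the vector $\xi$, whose law is symmetric. Therefore
$$q(y)=q_*(y)+\varepsilon^2\sum_{i<j}c_{ij}(y)E\xi_i\xi_j+O(\varepsilon^4),$$
where $q_*$ and $c_{ij}$ are bounded and common to the three cases. Finally,
$$\tfrac12(E\xi_i^+\xi_j^++E\xi_i^-\xi_j^-)=(1+v_iv_j)EZ_iZ_j=E\xi_i^0\xi_j^0.$$

*Proof of (17).* Clusters have bounded size, so $q^0\ge c$. For a cluster $S$ we can thus write $q^\pm/q^0=1+A_S\pm B_S$, where $|A_S|\le C\varepsilon^4$, $|B_S|\le C\varepsilon^2$, and both have mean zero under $q^0$. By independence,
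$$1+\chi^2=\prod_bE_{\sigma_b,\sigma_b'}\prod_{S\text{ meeting }b}\big\{1+E_{q^0}(A_S+\sigma_bB_S)(A_S+\sigma_b'B_S)\big\}.$$
Each factor in braces is nonnegative, so we may apply $1+u\le e^u$. The resulting exponent for bump $b$ is $\sum_SE_{q^0}A_S^2=O(N_b\varepsilon^8)$, plus a centred function of the signs that is bounded by $CN_b\varepsilon^4$. Hoeffding's lemma and $N_b\le N_b^2$ give (17).

*Proof of (18).* The count $N_b$ is at most the number of joined ordered pairs $(i,j)$ with $X_{1i}$ in cell $b$. Classify two such pairs by whether they share zero, one or two indices. This gives
$$EN_b^2\le C(n^4h^{2k}K^{-2k}+n^3h^kK^{-2k}+n^2h^kK^{-k}).$$
The third term dominates the second, because $nK^{-k}\to0$. With $\nu=n^2\varepsilon^4K^{-k}h^{k/2}$, it follows that
$$\varepsilon^8\sum_bEN_b^2\le C(\nu^2+\nu\varepsilon^4h^{-k/2}).$$
By (10), $\nu\le Cc_2$. Also $\varepsilon^4h^{-k/2}\le\varepsilon^{4-k/s}\le1$, since $s\ge k/4$.

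**(iii) The case $\beta=0$.** Let $\kappa$ be nonconstant. Use (14) with $h=1$ and a small fixed $\varepsilon$, and let $K\to\infty$ with $n$ fixed. The indices stay in $\mathcal F$, and $\Delta\ge c\varepsilon^2$ under the alternative. With probability tending to one all clusters are singletons, and then the conditional mixtures coincide by (15). Thus $R_n(c\varepsilon^2)=1$. ∎

### Three lemmas

By Bernstein's inequality and a union bound, $\|\hat p-p\|_\infty\le C(\log n/n)^{\gamma/(2\gamma+d)}\le n^{-1/4}$ with probability tending to one uniformly. From now on we condition on such a $\hat p$.

LEMMA 1. *There is a function $\bar m$ with $\|\bar m-m\|_\infty\le CN^{-1/2}$ such that, for all $g\in L_2$,*
$$E\hat m(g)=\langle\bar m,g\rangle,\qquad\operatorname{var}\hat m(g)\le C\|g\|^2/N.$$

*Proof.* Let $Q$ be the projection that defines $\tilde p$, so that $E\tilde p=Qp$. Then
$$\bar m=m\{1-(1-p/\hat p)^2+p(p-Qp)/\hat p^2\}=m+O(n^{-1/2}+N^{-\gamma/d}).$$
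The grid has at most $N$ cells, so $\sup_xE\tilde p(x)^2\le C$. Hence $E\operatorname{var}\{\hat m(g)\mid\tilde p\}\le C\|g\|^2/N$. Also
$$\operatorname{var}E\{\hat m(g)\mid\tilde p\}=N^{-1}\operatorname{var}\{Q(gmp/\hat p^2)(X)\}\le C\|g\|^2/N.\qquad∎$$

LEMMA 2. *If $0<\beta\le\beta_*$ and $C_0$ is large, there is a $C_1$ such that $\|\hat\eta-\eta\|_\infty\le C_1\delta$ with probability tending to one uniformly.*

*Proof.* By (9), $b'^{-d}\le Cb^{-k}$. Thus there are $O(n)$ pairs $(S,\mathcal V)$, and each has $\dim(\mathcal V)/|S|\le Cb^{-k}$. Lemma 1 gives
$$E\|Q_{\mathcal V}(\hat m^{(i)}-m)\|_S^2\le Cb^{-k}\log n/n\le C\delta^2.$$
For large $C_0$, the norm exceeds $C_0\delta$ with probability at most $1/4$. By Hoeffding's inequality, it does so for at least half of the copies with probability at most $n^{-2}$.

Outside an event of probability $O(1/n)$, therefore, (5) has a solution in the dense sequence. Since two majorities intersect,
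$$\|Q_{\mathcal V}(we)\|_S\le3C_0\delta\quad\text{for every pair},$$
where $e=\hat\eta-\eta$ and $F(\hat\eta)-m=we$ with $c\le w\le C$. Suppose that $e=v+g$ on $S$, with $v\in\mathcal V$. Taking the inner product of $we$ with $v$ yields
$$\|v\|_S\le C(\delta+\|g\|_S).\tag{19}$$

The function $(I-P)e$ has bounded $s$-Hölder norm, and $Pe$ has bounded $\beta$-Hölder norm. Projecting them gives
$$e=u+\sum_\alpha u_\alpha+O(\delta)$$
uniformly, where $u\in\mathcal S$, $Pu=0$, $u_\alpha\in\mathcal S_\alpha$, and $M_0u_\alpha=0$ for $\alpha\ge2$. Apply (19) to the four kinds of pair in turn.

1. The summands are orthogonal, so $\|u_\alpha\|\le C\delta$ for every $\alpha$.
2. Here $\|u_{\alpha'}\|_S=\|u_{\alpha'}\|$ for $\alpha'\ne\alpha$, so $\|u+u_\alpha\|_S\le C\delta$. Since $M_\alpha u=0$, the two terms are orthogonal on $S$. Hence $\|u_\alpha\|_S\le C\delta$.
3. Step 2 bounds every $\|u_\alpha\|_S$, so $\|u\|_S\le C\delta$. Equivalence of norms on polynomials gives $\|u\|_\infty\le C\delta$.
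4. Steps 1 and 3 bound all terms but $u_\alpha$, so $\|u_\alpha\|_S\le C\delta$. As in step 3, $\|u_\alpha\|_\infty\le C\delta$. ∎

Call a function a *product* if it has the form $\prod_\alpha g_\alpha(x_\alpha)$. The next lemma is a weighted version of an inequality of Ingster; see also Arias-Castro, Pelletier and Saligrama (2018).

LEMMA 3. *Let $w$ be a product of bounded positive functions, and put $\Pi^wg=\Pi_h(wg)/\Pi_hw$. For small dyadic $h$ there is a linear map $\Gamma$ on $L_2$, of norm at most $2^D$, that takes products to products and satisfies*
$$\|\Gamma\Pi^wg-g\|\le Ch^s\|g\|_{(s)}.$$
*In particular, $\|\Pi_hg\|\ge2^{-D}\|g\|-Ch^s\|g\|_{(s)}$.*

*Proof.* The operator $\Pi^w$ is a tensor product of weighted averaging operators $\Pi^{w_\alpha}$. Let $\mathcal P_\alpha$ be the piecewise polynomials in $x_\alpha$ of degree $\lceil s\rceil$ on the $2^lh$-grid.

A weighted average over a cell differs from the function by at most its oscillation there. By equivalence of norms on polynomials, $\|q-\Pi^{w_\alpha}q\|\le C2^{-l}\|q\|$ for $q\in\mathcal P_\alpha$. Fix $l$ with $C2^{-l}\le1/2$. Then $\Pi^{w_\alpha}$, restricted to $\mathcal P_\alpha$, has a left inverse $\Gamma_\alpha$ of norm at most 2. Extend it by zero on the orthogonal complement of its domain.

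Put $\Gamma=\bigotimes_\alpha\Gamma_\alpha$. For $q\in\bigotimes_\alpha\mathcal P_\alpha$ we have $\Gamma\Pi^wq=q$, and so $\|\Gamma\Pi^wg-g\|\le(2^D+1)\|g-q\|_\infty$. Minimize over $q$. The last assertion is the case $w=1$. ∎

### Proof of Theorem 1: upper bound

If $\beta=0$ and $\kappa$ is not constant, then $\rho=1$ and $\mathbf H_A(C)$ is empty for large $C$. Otherwise one of Cases 1–3 applies.

In Case 3, condition also on a pilot satisfying the bound of Lemma 2. The operator $I-P$ has norm at most $2D$ on $L_\infty$, so the preliminary step does not reject under $\mathbf H_0$. Under the alternative, a rejection at that step is correct. We may therefore assume that it does not reject, in which case
$$\|\eta-\tilde\eta\|_\infty\le C\delta.\tag{20}$$

Let $\theta$ and $\Sigma$ be the conditional mean and covariance operator of $\hat\theta$. We shall show that
$$\|\theta\|\le C\rho\ \text{ under }\mathbf H_0,\qquad\|\theta\|\ge c\Delta-C\rho\ \text{ in general},\tag{21}$$
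$$\|\Sigma\|_{HS}\le C\rho^2.\tag{22}$$
The statistic in (6) has mean $\|\theta\|^2$ and variance
$$2\langle\theta,\Sigma\theta\rangle+\|\Sigma\|_{HS}^2\le C(\rho^2\|\theta\|^2+\rho^4).$$
When $\Delta/\rho$ is large enough, (21) gives $\|\theta\|^2\ge2A\rho^2$. For large $A$, Chebyshev's inequality then bounds both error probabilities by $C/A$, which proves the upper bound.

Below, $\lambda_*=(I-P)\eta=(I-P)\lambda$, so that $\|\lambda_*\|=\Delta$ and $\|\lambda_*\|_{(s)}\le C$.

*Proof of (21) and (22) in Case 1.* Lemma 1 gives $\theta=\Pi_h\lambda_*+O(n^{-1/2})$, and Lemma 3 gives (21). The operator $\Sigma$ has norm $O(1/n)$ and rank at most $h^{-d}$. Hence $\|\Sigma\|_{HS}\le Ch^{-d/2}/n\le C\rho^2$.

*Proof of (21) and (22) in Case 2.* Define
$$\Psi(g)=(M_0g)^{D-1}g-\prod_\alpha M_\alpha g.$$
This map vanishes on products and is Lipschitz on bounded subsets of $L_2$. By independence, $\theta=\Psi(\Pi_hm)+O(n^{-1/2})$. Under $\mathbf H_0$ the function $\Pi_hm$ is a product, which gives the first part of (21).

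For the second part, write $m=we^\lambda$ with $w=\prod_\alpha e^{f_\alpha}$, and put $\vartheta=\|\Psi(\Pi_hm)\|$. Since $M_0m\ge c$, the function $\Pi_hm$ is within $C\vartheta$ of a product. Dividing by the product $\Pi_hw\ge c$ shows the same for $\Pi^we^\lambda$. By Lemma 3, $e^\lambda$ is within $C(\vartheta+h^s)$ of a product. That product may be taken to have norm at most $2\|e^\lambda\|$, since otherwise zero is closer. Therefore $\|\Psi(e^\lambda)\|\le C(\vartheta+h^s)$.

The function $g_0=(M_0e^\lambda)^{1-D}\prod_\alpha M_\alpha e^\lambda$ is bounded above and below by positive constants, and its logarithm is additive. Hence
$$\Delta\le\|\lambda-\log g_0\|\le C\|\Psi(e^\lambda)\|\le C(\vartheta+\rho).$$

Each term of (7) is a tensor product of independent elements with bounded means $\mu_i$ and covariances $\Sigma_i$ of norm $O(1/n)$. Its covariance is $\bigotimes_i(\mu_i\mu_i^*+\Sigma_i)-\bigotimes_i\mu_i\mu_i^*$, which again has norm $O(1/n)$. Thus (22) follows as in Case 1.

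*Proof of (21) in Case 3.* Recall that now $\beta\le\beta_*$. By (11), $h^{-k}\le n\le h_j^{-k}$ for $j=2,3$, so both fine grids refine the $h$-grid.

We first identify the target of (8). Put $u=P(\eta-\tilde\eta)$ and $a=Pr$, so that $\eta-\tilde\eta=u+\lambda_*$. By (20), the functions $u$, $\lambda_*$, $r$ and $a$ are uniformly $O(\delta)$. Taylor's theorem gives $\|a-u\|_\infty\le C\delta^2$ and, with remainders measured in $L_2$,
$$\begin{aligned}r&=u+\lambda_*+\kappa_2u^2+\kappa_3u^3+O(\delta^4+\delta\Delta),\\
a&=u+P(\kappa_2u^2)+O(\delta^3+\delta\Delta).\end{aligned}$$
It follows that
$$\begin{aligned}B_2(a,a)&=\kappa_2u^2+2\kappa_2uP(\kappa_2u^2)+O(\delta^4+\delta^2\Delta),\\
B_3(a,a,a)&=\kappa_3u^3-2\kappa_2uP(\kappa_2u^2)+O(\delta^4).\end{aligned}$$
As $u$ is additive and $\delta^4=o(\rho)$,
$$(I-P)\{r-B_2(a,a)-B_3(a,a,a)\}=\lambda_*+O(\rho+\delta\Delta).\tag{23}$$

Next we show that, for $j=2,3$,
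$$\|\Pi_h\{B_j(Q_ja,\dots,Q_ja)-B_j(a,\dots,a)\}\|\le C\delta^{j-2}h_j^{2\beta}.\tag{24}$$
Both $\eta$ and $\tilde\eta$ have bounded $\beta$-Hölder norm, and hence so do $a$, $\kappa_2$ and $\kappa_3$. Thus $e=a-Q_ja$ satisfies $\|e\|_\infty\le Ch_j^\beta\le C\delta$. In the multilinear expansion of the difference in (24), terms with two or more factors $e$ obey the bound directly.

By the product inequality, the terms linear in $e$ are constant multiples of two forms:

- $we$, where $\|w\|_{(\beta)}\le C\delta^{j-2}$;
- for $j=3$ only, $wP(we)$, where $w=\kappa_2a$ has $\|w\|_\infty\le C\delta$ and $\|w\|_{(\beta)}\le C$.

Replace $w$ by its projection $\bar w$ onto piecewise polynomials of degree $\lceil\beta\rceil$ on the $h_j$-grid. In either form this changes the term by $O(\delta^{j-2}h_j^{2\beta})$. For a step function $g$ on the $h$-grid, both $\bar wg$ and $\bar wP(\bar wg)$ lie in the range of $Q_j$, and so are orthogonal to $e$. Hence $\Pi_h(\bar we)=\Pi_h\{\bar wP(\bar we)\}=0$, which proves (24).

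Now $h_2^{2\beta}\le\rho$. Also, by (11),
$$\delta h_3^{2\beta}\le\delta n^{-\beta/k}h_2^\beta\le\delta^2\rho^{1/2}\le\rho.$$
By Lemma 1, $E\hat a_j^{(i)}=Q_ja+O(n^{-1/2})$ uniformly. Independence of the copies, (23) and (24) give
$$\theta=\Pi_h\lambda_*+O(\rho+\delta\Delta).$$
Since $\delta\to0$, Lemma 3 yields (21).

*Proof of (22) in Case 3.* We compare operators in the positive semidefinite order, in which the Hilbert–Schmidt norm is monotone. The covariance of a sum of boundedly many terms is at most a constant times the sum of their covariances, so we may treat the terms separately. The contraction $I-P$ may be dropped. The linear term of (8) contributes at most $Ch^{-d/2}/n\le C\rho^2$, by (10).

We need one deterministic bound. For any $f$, decomposing $Pf$ into a constant and centred components shows that
$$\|Pf\|^2\le\sum_\alpha\|M_\alpha f\|^2.\tag{25}$$
If $\psi$ is the $L_2$-normalized indicator of an $h$-cell, then $\|M_\alpha(w\psi)\|^2\le\|w\|_\infty^2h^{d-k_\alpha}$. Sum over the $h^{-d}$ cells and regard $w$ as a multiplication operator. This gives
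$$\|\Pi_hwP\|_{HS}=\|Pw\Pi_h\|_{HS}\le C\|w\|_\infty h^{-k/2}.\tag{26}$$

Fix $j\in\{2,3\}$ and put $H=h_j^{-k}\ge n$. Let $\xi_i=\hat a_j^{(i)}-E\hat a_j^{(i)}$. After centring, the $B_j$ term of (8) is a sum over nonempty sets $T\subseteq\{1,\dots,j\}$. The summand for $T$ has $\xi_i$ in each position $i\in T$, and a uniformly bounded nonrandom function in each other position.

For each $\alpha$, take a cellwise orthonormal basis $(e_{\alpha l})_l$ of the functions of $x_\alpha$ in the range of $Q_j$. Let $g_i=\sum_{\alpha,l}\pm e_{\alpha l}$, with all signs independent and symmetric. Then $\|g_i\|_\infty\le CH^{1/2}$, and the covariance of $g_i$ is at most $D$ times the identity.

For $f$ in the range of $PQ_j$, Lemma 1 and (25) give
$$E\langle\xi_i,f\rangle^2\le\frac Cn\|f\|^2\le\frac CnE\langle g_i,f\rangle^2.$$
Apply this in one position at a time. The covariance of the summand for $T$ is then at most $(C/n)^{|T|}$ times the covariance obtained on replacing each $\xi_i$ by $g_i$.

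Condition on all but one of the $g_i$, and call the remaining one $g$. Since $g=Pg$, the summand after applying $\Pi_h$ equals $\Xi g$, where $\Xi$ is a sum of at most two operators $\Pi_hwPw'$ with
$$\|w\|_\infty\|w'\|_\infty\le CH^{(|T|-1)/2}.$$
Its conditional mean is zero, and its conditional covariance is at most $D\,\Xi\Xi^*$. By (26),
$$\|\Xi\Xi^*\|_{HS}\le\|\Xi\|_{\rm op}\|\Xi\|_{HS}\le CH^{|T|-1}h^{-k/2}.$$

As $H\ge n$, the resulting bound $Cn^{-|T|}H^{|T|-1}h^{-k/2}$ is largest when $|T|=j$. The quadratic and cubic terms therefore contribute at most
$$Ch^{-k/2}\Big(\frac{h_2^{-k}}{n^2}+\frac{h_3^{-2k}}{n^3}\Big)\le\frac{Ch^{-k/2}h_2^{-k}}{n^2}\le C\rho^2,$$
by the choice of $h_3$ and by (10). ∎

### Proof of Theorem 2

We may take $\beta\le\beta_*$. Condition on a pilot satisfying the bound of Lemma 2, whose proof made no use of $\kappa$. Choose a fixed $l$ with $\delta^{l+1}\le n^{-1/2}$.

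Write the Taylor polynomial of $G$ of degree $l$ about $F\{\hat\eta(x)\}$ as $\sum_{j=0}^lc_j(x)y^j$. Its coefficients are uniformly bounded. With $T_0=1$, transform the unused observations to
$$Y^*=\sum_{j=0}^lc_j(X)T_j(Y).$$
Then $Y^*$ has a bounded conditional second moment, and $E(Y^*\mid X)=\eta(X)+O(n^{-1/2})$ uniformly.

Apply the statistic of Case 1 to $Y^*$, with $\rho=n^{-2s/(4s+d)}$. Lemmas 1 and 3 give (21) and (22) as before, and the conclusion follows. ∎

## References

Abramovich, F., I. De Feis and T. Sapatinas (2009): "Optimal testing for additivity in multiple nonparametric regression," *Annals of the Institute of Statistical Mathematics* **61**, 691–714.

Arias-Castro, E., B. Pelletier and V. Saligrama (2018): "Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension," *Journal of Nonparametric Statistics* **30**, 448–471.

Aronow, P.M., and P. Lopatto (2026): "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170.

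Birgé, L., and P. Massart (1995): "Estimation of integral functionals of a density," *Annals of Statistics* **23**, 11–29.

Comminges, L., and A.S. Dalalyan (2013): "Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression," *Electronic Journal of Statistics* **7**, 146–190.

Fan, J., and J. Jiang (2005): "Nonparametric inferences for additive models," *Journal of the American Statistical Association* **100**, 890–907.

Gail, M.H., S. Wieand and S. Piantadosi (1984): "Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates," *Biometrika* **71**, 431–444.

Gozalo, P.L., and O.B. Linton (1997): "Testing additivity in generalized nonparametric regression models," Cowles Foundation Discussion Paper 1106 (first version 1995).

Härdle, W., S. Huet, E. Mammen and S. Sperlich (2004): "Bootstrap inference in semiparametric generalized additive models," *Econometric Theory* **20**, 265–300.

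Ingster, Yu.I. (1993): "Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III," *Mathematical Methods of Statistics* **2**.

Kennedy, E.H., S. Balakrishnan, J.M. Robins and L. Wasserman (2024): "Minimax rates for heterogeneous causal effect estimation," *Annals of Statistics* **52**, 793–816.

Kerkyacharian, G., and D. Picard (1996): "Estimating nonquadratic functionals of a density using Haar wavelets," *Annals of Statistics* **24**, 485–507.

Kotekal, S., and S. Kundu (2025): "Optimal heteroskedasticity testing in nonparametric regression," *Annals of Statistics* **53**; arXiv:2310.12424.

Mammen, E., and S. Sperlich (2022): "Backfitting tests in generalized structured models," *Biometrika* **109**, 137–152.

Newey, W.K., and J.M. Robins (2018): "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008): "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections* **2**, 335–421.

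Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009): "Semiparametric minimax rates," *Electronic Journal of Statistics* **3**, 1305–1321.

Shen, Y., C. Gao, D. Witten and F. Han (2020): "Optimal estimation of variance in nonparametric regression with random design," *Annals of Statistics* **48**, 3589–3618.
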